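# The Fisher information for the scale of a long-memory signal in non-Gaussian noise and the location of its phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information for $\sigma^2$ in the model $Z_{i,n}=\sigma n^{-\beta}X_i+Y_i$, where $(X_i)$ is a Gaussian long-memory sequence and $(Y_i)$ is i.i.d. noise. For Gaussian noise, Sabel and Schmidt-Hieber found two scaling regimes, which meet at the Hurst index $3/4$. We ask whether this threshold belongs to the signal or to the noise. We obtain the first-order asymptotics, with constants, under a single regular variation condition on the noise law. Neither smoothness nor moments are required. The threshold turns out to be set by a regularity index of the noise. It can be anywhere in $[3/4,1)$, equals $5/6$ for Laplace noise, and disappears for exponential noise. Asymmetric noise can cause a second transition, at which the asymptotic constant jumps. The information bound is attained in the local minimax sense.

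## 1. Introduction

Let $(X_i)_i$ be a stationary Gaussian sequence with long memory and let $(Y_i)_i$ be an independent i.i.d. sequence. Both laws and an exponent $\beta>0$ are known, and $\sigma^2>0$ is to be estimated from
$$Z_{i,n}=\sigma n^{-\beta}X_i+Y_i,\qquad i=1,\dots,n.\tag{1.1}$$
The guiding example is fractional Gaussian noise with Hurst index $H\in(1/2,1)$, for which we set $\Diamond=2/(2H-1)$. For Gaussian $Y_i$, Sabel and Schmidt-Hieber [14] computed the Fisher information $I^n_{\sigma^2}$ to first order. It grows like $n^{1-\beta\min(\Diamond,4)}$, with an extra logarithm at $\Diamond=4$. They also treat differenced noise, for which this transition does not occur.

The critical value $\Diamond=4$, or $H=3/4$, is the point where the autocovariances stop being square summable. It therefore looks like a property of the signal. We show that it is a property of the noise. Suppose that a single observation $\delta X_1+Y_1$ carries information of order $\delta^\nu$ about $\log\delta$ as $\delta\downarrow0$. Then $\nu\le4$, and
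$$I^n_{\sigma^2}=n^{1-\beta\min(\Diamond,\nu)+o(1)}\qquad\text{whenever }\beta\min(\Diamond,\nu)<1.\tag{1.2}$$
The number $4$ is the value at which $\nu$ saturates for smooth noise. Our main result is one asymptotic formula for $I^n_{\sigma^2}$, valid for all $\beta>0$, which gives the constants in both regimes and on the boundary between them. It also reveals a second transition that has no Gaussian counterpart.

Later work on sharp bounds for weak fractional signals, such as [4, 15], allows further unknown parameters but keeps the noise Gaussian. For smooth non-Gaussian noise, Poor and Thomas [13] derived the locally optimal test of $\sigma=0$. The null variance of their statistic corresponds to the case $\nu=4<\Diamond$, $w_n=0$ of Theorem 3 below. That a score transformation replaces the noise variance by the inverse location information is known in filtering [6] and for spiked matrices [11]. That one-sided noise can improve rates was shown for Brownian signals in [2]. Zhang and Xiao [16] prove local asymptotic normality for a fractional signal of fixed strength in log-chi-square noise. None of these results gives the information in (1.1) for non-Gaussian noise.

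The difficulty is that the likelihood is an $n$-fold integral which no linear transformation simplifies. Expanding it at $\sigma=0$ does not help, since the laws of interest are far from the law of pure noise, and the information at $\sigma=0$ may be infinite. For the upper bound we distribute the two derivatives in the heat equation between signal and noise. This is the idea behind the higher-order Stam inequalities of [8, 3], and a related identity is used in [16]. For the lower bound we construct an explicit statistic.

Section 2 states the results and Section 3 contains examples. All proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius and spectral norms, $\mathbf 1=(1,\dots,1)^t$, and $\mathbf e_i$ for the unit vectors. The $\mathcal N(0,v)$ density is $\phi_v$, with $\phi=\phi_1$, and $\mathrm{He}_k$ are the monic Hermite polynomials.

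## 2. Main results

**Assumption 1.** The sequence $(X_i)_i$ is centered, stationary and Gaussian, with autocovariances $\gamma_k=(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\lambda}f(\lambda)\,d\lambda$ and $\gamma_0=1$. The function $f$ is positive and continuous on $(0,\pi]$. For some $d\in(0,1)$ and $c_f>0$,
$$f(\lambda)\sim c_f\lambda^{-d}\ \ (\lambda\downarrow0),\qquad\gamma_k=O(k^{d-1}),\qquad\gamma_{k+1}-2\gamma_k+\gamma_{k-1}=O(k^{d-3}).$$

The characteristic of [14] is $\Diamond=2/d\in(2,\infty)$. Fractional Gaussian noise has $d=2H-1$ and $c_f=\Gamma(2H+1)\sin(\pi H)$.

Let $p_t$ be the convolution of the law of $Y_1$ with $\phi_t$, and put
$$J_1(t)=\int\frac{(p_t')^2}{p_t},\qquad J_{12}(t)=\int\frac{p_t'p_t''}{p_t},\qquad J_2(t)=\int\frac{(p_t'')^2}{p_t}.$$
These are finite for every noise law. By the heat equation, $J_2(t)/4$ is the information about $t$ in one observation from $p_t$.

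**Assumption 2.** There is $\nu>0$ such that $J_2(vt)/J_2(t)\to v^{\nu/2-2}$ as $t\downarrow0$, for every $v>0$.

Since $J_2$ is nonincreasing, $\nu\le4$. As $t\downarrow0$, $J_k(t)$ converges to the Fisher information of order $k$ of $Y_1$, finite or not [3, Theorem 1.4]. In particular, Assumption 2 holds with $\nu=4$ if $Y_1$ has a positive $C^2$ density $p$ with $\int(p'')^2/p<\infty$. We write $J=J_1(0+)$ for the location information of the noise.

### 2.1. A general formula and its attainment

Let $\Sigma=\operatorname{Cov}(X_1,\dots,X_n)$ and
$$t=\sigma^2n^{-2\beta},\qquad j=tJ_1(t),\qquad B=j\Sigma(\mathrm{id}+j\Sigma)^{-1},\qquad w_n=n^{-1}\mathbf 1^tB\mathbf 1\in[0,1].$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $\beta,\sigma>0$,*
$$I^n_{\sigma^2}\sim\frac{\operatorname{tr}(B^2)}{2\sigma^4}+\frac{n^{1-4\beta}}4\Big(J_2(t)-2J_1(t)^2-w_n\frac{J_{12}(t)^2}{J_1(t)}\Big).\tag{2.1}$$
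*Moreover, $w_n\to1$ if $\beta\min(\nu,2)<d$, and $w_n\to0$ if $\beta\min(\nu,2)>d$.*

The first term is the information under Gaussian noise of variance $1/J_1(t)$. The second vanishes for Gaussian noise. The next result shows that (2.1) determines the best possible accuracy.

**Theorem 2.** *Suppose in addition that $\beta\min(\Diamond,\nu)<1$. Let $\Theta_n$ be the interval with center $\sigma^2$ and radius $(I^n_{\sigma^2})^{-1/2}\log n$. Then*
$$\lim_{n\to\infty}I^n_{\sigma^2}\,\inf_{\widehat\vartheta}\sup_{\vartheta\in\Theta_n}\mathbb E_\vartheta(\widehat\vartheta-\vartheta)^2=1.$$

The bound is attained by a moment estimator built from the statistic (A.11). It uses the center of $\Theta_n$, so the statement is local, unlike Theorem 1 of [14].

### 2.2. Closed-form expressions

Put $K_n=\frac14\big(J_2(t)-w_nJ_{12}(t)^2/J_1(t)\big)$. Lemma A.1 gives
$$\tfrac7{16}J_2(t)\le4K_n\le J_2(t),\tag{2.2}$$
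so $n^{1-4\beta}K_n=n^{1-\beta\nu+o(1)}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\beta\min(\Diamond,\nu)<1$. Then $J<\infty$ if $\nu>2$, and the following statements hold.*

(i) *If $\Diamond<\nu$, then*
$$I^n_{\sigma^2}\sim n^{1-\Diamond\beta}\sigma^{\Diamond-4}(c_fJ)^{\Diamond/2}\frac{\Diamond(2-\Diamond)}{8\sin(\pi\Diamond/2)}.\tag{2.3}$$

(ii) *If $\Diamond>\nu$, then*
$$I^n_{\sigma^2}\sim n^{1-4\beta}K_n\quad(\nu<4),\qquad I^n_{\sigma^2}\sim n^{1-4\beta}\Big(K_n+\frac{J^2}2\sum_{k\ne0}\gamma_k^2\Big)\quad(\nu=4).$$

(iii) *If $\Diamond=\nu<4$, then $I^n_{\sigma^2}$ is asymptotic to the sum of $n^{1-4\beta}K_n$ and the right-hand side of (2.3). If $\Diamond=\nu=4$, then*
$$I^n_{\sigma^2}\sim n^{1-4\beta}\big(K_n+2\beta\pi^{-1}(c_fJ)^2\log n\big).$$

The value $4$ does keep one role that concerns the signal alone.

**Corollary 1.** *Let Assumption 1 hold and let $\beta\min(\Diamond,4)<1$. Write $I^{n,G}_{\sigma^2}$ for the information under $\mathcal N(0,\tau^2)$ noise. Then $\liminf_nI^n_{\sigma^2}/I^{n,G}_{\sigma^2}\ge1$ for every noise law of variance $\tau^2$ satisfying Assumption 2 if and only if $\Diamond\le4$.*

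Let us comment on these results. There are two sources of information. The low frequencies, at which the signal rises above the noise, give (2.3). The slight widening of the marginal law gives $n^{1-4\beta}K_n$. The two contributions add, and the larger one determines the rate (1.2). For Gaussian noise the marginal contribution has the smallest possible order.

The term containing $w_n$ has a different origin. Under long memory, the sample mean of the signal acts as a random shift of all observations. If $\beta\min(\nu,2)<d$, this shift is large compared with the precision to which a location can be estimated. It then behaves like a nuisance parameter, and $J_2$ is replaced by the efficient information $J_2-J_{12}^2/J_1$. This happens although the mean of the process is known, and even when $\sum\gamma_k^2<\infty$. By (2.2), it never changes the rate.

## 3. Examples

In both examples $(X_i)_i$ is fractional Gaussian noise and $\beta\min(\Diamond,\nu)<1$.

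*Laplace noise:* Let $Y_1$ have density $e^{-|x|}/2$. Then $p_t''=p_t-\phi_t$, so $J_2(t)=\int\phi_t^2/p_t-1\sim(\pi t)^{-1/2}$. Thus $\nu=3$, while $J=1$ and $J_{12}=0$. The transition is at $H=5/6$:
$$I^n_{\sigma^2}\sim\frac{n^{1-3\beta}}{4\sqrt\pi\,\sigma}\quad(H<5/6),\qquad I^n_{\sigma^2}\sim\frac{n^{1-3\beta}}\sigma\Big(\frac1{4\sqrt\pi}+\frac38c_f^{3/2}\Big)\quad(H=5/6),$$
and (2.3) holds for $H>5/6$. Nothing happens at $H=3/4$.

*Gamma noise:* Let $Y_1$ have density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$, with $0<a<4$. Completing the square gives
$$p_t(z)=t^{(a-1)/2}e^{-z+t/2}g\Big(\frac{z-t}{\sqrt t}\Big),\qquad g(x)=\frac1{\Gamma(a)}\int_0^\infty y^{a-1}\phi(x-y)\,dy.$$
Hence
$$J_2(t)=t^{a/2-2}e^{-t/2}\int e^{-\sqrt t\,x}\,\frac{(g''-2\sqrt t\,g'+tg)^2}{g}\,dx.$$
The ratio $(g^{(k)})^2/g$ is $O(x^{a-1-2k})$ at $+\infty$ and has Gaussian decay at $-\infty$. So the integral converges to $\int(g'')^2/g$, and $\nu=a$. For $2<a<4$ the transition is at $H=1/2+1/a$. For $a\le2$ there is none.

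For exponential noise, $g$ is the normal distribution function $\Phi$. With $a_k=\int x^k\phi^2/\Phi$, the same substitution gives $J_1\sim a_0t^{-1/2}$, $J_{12}\sim-a_1t^{-1}$ and $J_2\sim a_2t^{-3/2}$. Here the second transition is visible:
$$\sigma^3n^{\beta-1}I^n_{\sigma^2}\to\begin{cases}a_2/4\approx0.276,&\beta>2H-1,\\(a_2-a_1^2/a_0)/4\approx0.178,&\beta<2H-1.\end{cases}$$

## Appendix: Proofs

### A.1. Notation and preliminary lemmas

Fix $\sigma$, write the parameter as $\theta\sigma^2$, and divide the data by $\sqrt t$. The model becomes
$$Z_i=\sqrt\theta\,X_i+\xi_i,\qquad\xi_i=Y_i/\sqrt t.$$
Let $\mathcal I_N(\theta)$ be the information about $\theta$ in $Z=(Z_1,\dots,Z_N)$, so that $I^n_{\sigma^2}=\sigma^{-4}\mathcal I_n(1)$. Throughout, $N=N_n\le n$ and $\theta=\theta_n$ are sequences with $N\to\infty$ and $\theta\to1$.

The letter $\eta$ denotes a positive constant that may change between occurrences. We write $x\preceq y$ if $|x|\le n^{o(1)}y$. For a random variable $x$, this means that each of its $L^r$-norms obeys such a bound. The $L^2$-norm is $\|\cdot\|$. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for all $D$.

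Let $q_v$ be the convolution of the law of $\xi_1$ with $\phi_v$. Define
$$\chi_{k,v}=(-1)^kq_v^{(k)}/q_v,\quad\psi_v=\chi_{1,v},\quad s_v=\tfrac12\chi_{2,v},\quad j_v=\int\psi_v^2q_v,\quad m_v=\int s_v^2q_v.$$
We drop the index $v=1$ and put $\kappa=\int\psi sq$. Then $j_v=tJ_1(vt)$, $m_v=t^2J_2(vt)/4$ and $\kappa=-t^{3/2}J_{12}(t)/2$. By Assumption 2 and the standard theorems on regular variation,
$$m_v/m\to v^{\nu/2-2}\ \text{ locally uniformly},\qquad m=n^{-\beta\nu+o(1)}.\tag{A.1}$$

Let $V$ have density $q_v$, let $W$ be an independent standard normal variable, and put $V'=V+\sqrt h\,W$. Since $q_{v+h}^{(k+l)}=q_v^{(k)}*\phi_h^{(l)}$,
$$\chi_{k+l,v+h}(V')=h^{-l/2}\,\mathbb E[\chi_{k,v}(V)\mathrm{He}_l(W)\mid V'].\tag{A.2}$$
This also holds for $k=v=0$, with $V=\xi_1$. Hence every moment of $\chi_{k,v}$ under $q_v$ is bounded uniformly in $n$, which justifies the integrations by parts below.

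**Lemma A.1.** *We have $j^2\le9m$, $\kappa^2\le\frac9{16}jm$ and $m\lesssim j$. For $v\le1$, $0\le j_v-j\le4(1-v)m_v$. Moreover, $j=n^{-\beta\min(\nu,2)+o(1)}$, and $J<\infty$ if $\nu>2$.*

*Proof.* Take expectations under $q$. From $2s=\psi^2-\psi'$ and $\mathbb Eg'=\mathbb Eg\psi$ we get $\mathbb Es\psi^2=\frac13\mathbb E\psi^4$ and $\kappa=\frac14\mathbb E\psi^3$. Cauchy–Schwarz yields $j^2\le\mathbb E\psi^4\le9m$ and $16\kappa^2\le9jm$. By (A.2), $4m_2\le j$, so $m\lesssim j$ by (A.1).

The heat equation gives McKean's identity [9],
$$-\partial_vj_v=\int(\psi_v')^2q_v=4m_v-\tfrac13\int\psi_v^4q_v.$$
As $m_v$ is nonincreasing, the bound on $j_v-j$ follows. The identity also gives $J_1(t)\le J_1(1)+\int_t^1J_2$. Together with $j\gtrsim\max(m,t)$, this proves the last two claims. ∎

From now on $\Sigma=\operatorname{Cov}(X_1,\dots,X_N)$, $\Omega=\Omega_N=\mathrm{id}+j\Sigma$ and $R=\Omega^{-1}$. Set
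$$w_N=1-\frac{\mathbf 1^tR\mathbf 1}N,\qquad G_N=\frac{j^2}2\|\Sigma R\|_2^2,\qquad\omega=\frac1{2\pi}\int_0^\pi\Big(\frac{jf}{1+jf}\Big)^2.$$

**Lemma A.2.**

(i) $\|\Sigma\|_\infty\lesssim N^d$, $\ w_N\lesssim jN^d$ *and* $1-w_N\lesssim(jN^d)^{-1}$.

(ii) $j^{1/d}\lesssim\omega\le n^{-\eta}j$ *and* $2G_N\le j^2\operatorname{tr}(\Sigma^2R)\lesssim N\omega$.

(iii) *If $N\omega\to\infty$, then $G_N\sim N\omega$ and $\log\det\Omega_N=\frac N\pi\int_0^\pi\log(1+jf)+o(N\omega)$.*

*Proof.* (i) The first two bounds follow from $\gamma_k=O(k^{d-1})$. Let $y$ be the sequence that equals one on $\{1,\dots,N\}$ and decreases linearly to zero over $N$ steps on each side. For $x\in\mathbb R^N$, Parseval's identity and $1/f\lesssim N^{-d}(1+N^2\lambda^2)$ give
$$(x^t\mathbf 1)^2\lesssim x^t\Sigma x\int|\widehat y|^2/f\lesssim N^{1-d}x^t\Sigma x.$$
So $\mathbf 1^tR\mathbf 1\le j^{-1}\mathbf 1^t\Sigma^{-1}\mathbf 1\lesssim N^{1-d}/j$.

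(ii) Put $g_0(x)=x^2/(1+x)$ and split the integrals at $\lambda=j^{1/d}$. Both $\omega$ and $\int g_0(jf)$ have order $j^{1/d}$, $j^2\log(1/j)$ or $j^2$, according as $d>1/2$, $d=1/2$ or $d<1/2$. Let $f_N$ be the Fejér mean of $f$. For convex $g$, Jensen's inequality in an eigenbasis of $\Sigma$ gives Berezin's bounds [1],
$$\frac N\pi\int_0^\pi g(jf_N)\le\operatorname{tr}g(j\Sigma)\le\frac N\pi\int_0^\pi g(jf).$$
The choice $g=g_0$ proves (ii).

(iii) Apply these bounds to $g_0$, to $2g_0+x^2/(1+x)^2$ and to $x-\log(1+x)$. Each of these functions is convex, increasing and comparable to $g_0$, and satisfies $xg'\le2g$. For each $\delta>0$ there is a constant $a$ such that $f_N\ge(1-\delta)f$ on $[a/N,\pi]$ for large $N$. There $g(jf_N)\ge(1-\delta)^2g(jf)$. The interval $[0,a/N]$ contributes $O(jN^d)=O((N\omega)^d)$ to the upper bound. Hence the two bounds differ by $o(N\omega)$. Linear combinations, with $\operatorname{tr}\Sigma=N$, give (iii). ∎

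Fix $c=\frac12\min f$. Formula (2.1) says that $\mathcal I_n(1)\sim F_n$, where
$$F_N=G_N+N\big(m-j^2/2-w_N\kappa^2/j\big).$$
By Lemma A.2(ii), $\operatorname{tr}(\Sigma R)=N-j\operatorname{tr}(\Sigma^2R)\sim N$. So $G_N\ge(1-o(1))Nj^2/2$, and the two lemmas yield
$$F_N\asymp G_N+Nm,\qquad G_N\le n^{-\eta}Nj,\qquad(j_c/j)^2G_N=G_N+o(Nm).\tag{A.3}$$
Below, $\varepsilon_i$ are i.i.d. with density $q_c$, and $A=(A_i)_i$ with $A_i=\psi_c(\varepsilon_i)$.

### A.2. The upper bound

**Proposition A.1.** $\mathcal I_N(\theta)\le(1+o(1))F_N$.

*Proof.* Put $b=\kappa\Sigma R\mathbf 1$ and $C=\Sigma R^2$. Then
$$j|b|^2+b^t\Sigma^{-1}b=\kappa b^t\mathbf 1=Nw_N\kappa^2/j\le Nm.\tag{A.4}$$
Also $0\le C_{ii}\le1$ and $\sum_i(1-C_{ii})\le2j\operatorname{tr}(\Sigma^2R)=o(N)$. The proof has four steps.

(I) *Splitting the signal.* Fix a small $\delta>0$. Apply Weierstrass' theorem to the square root of a truncation of $f-c$. It gives a real, even trigonometric polynomial $\alpha=\sum_{|k|\le k_0}\alpha_ke^{ik\cdot}$ with
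$$\inf(f-c-\alpha^2)>0,\qquad\frac1{2\pi}\int_{-\pi}^\pi(c+\alpha^2)\ge1-\delta.$$
Partition $\mathbb Z$ into cells of fixed length $L>4k_0/\delta$. In the moving average $\sum_l\alpha_{i-l}W_l$ of independent standard normal variables, delete every $W_l$ for which $[l-k_0,l+k_0]$ is not contained in a cell. The resulting process $V$ is independent across cells.

Let $\Sigma_0=\operatorname{Cov}(V)+c\,\mathrm{id}$ and $v_i=(\Sigma_0)_{ii}\in[c,1]$. Then $v_i\ge1-\delta$ outside a set $\mathcal E$ with at most $4k_0$ points in each cell. By averaging over the $L$ shifts of the partition, we can arrange that $\sum_{i\in\mathcal E}(m+jb_i^2)\le2\delta Nm$.

The matrix $\Lambda=\theta\Sigma-\Sigma_0$ is bounded below by a positive constant, and $\Sigma_0$ is bounded above. Hence, for a constant $c_\delta$,
$$\Lambda^{-1}=(\theta\Sigma)^{-1}+(\theta\Sigma)^{-1}(\Sigma_0+\Sigma_0\Lambda^{-1}\Sigma_0)(\theta\Sigma)^{-1}\le\theta^{-1}\Sigma^{-1}+c_\delta\Sigma^{-2}.\tag{A.5}$$
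In law, $Z=U+Z'$ with $Z'=V+\varepsilon$, where $U\sim\mathcal N(0,\Lambda)$, $V$ and $\varepsilon$ are independent.

(II) *Decoupling within a cell.* Let $(g,\mu)$ be $(\psi_c,j)$ or $(s_c,m)$. Put $D=g(\varepsilon_i)-\mathbb E[g(\varepsilon_i)\mid Z_i']$ and $\Xi=\mathbb E[D\mid Z']$. We claim that, uniformly in $i$,
$$\|\Xi\|^2=o(\mu).\tag{A.6}$$
If $\nu=4$ and $g=s_c$, then $\|D\|^2=m_c-m_{v_i}=o(m)$ by (A.1) and (A.2). In all other cases $j\le n^{-\eta}\sqrt\mu$, and we argue as follows.

Restrict all vectors to the cell of $i$. Let $\Xi_0=\Xi\,1\{|\Xi|\le n^{\eta/2}\}$, viewed as a function of $(Z_i',Z_{-i}')$. All moments of $D$ and $\Xi$ are bounded, so $\|\Xi\|^2=\mathbb E[\Xi_0D]+o(\mu)$. If $Z'_{-i}$ is replaced by $\varepsilon_{-i}$, this expectation vanishes. Indeed, $\varepsilon_{-i}$ is independent of $(D,Z_i')$ and $\mathbb E[D\mid Z_i']=0$.

Given $(V,\varepsilon_i)$, the densities $p$ of $Z'_{-i}$ and $\tilde p$ of $\varepsilon_{-i}$ satisfy $\mathsf h:=\|\sqrt p-\sqrt{\tilde p}\|\le\sqrt{j_c}\,|V|$. For bounded $\varphi$,
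$$\Big|\int\varphi\,(p-\tilde p)\Big|\le2\mathsf h\Big(\int\varphi^2p\Big)^{1/2}+\mathsf h^2\sup|\varphi|.$$
Therefore
$$|\mathbb E[\Xi_0D]|\lesssim\sqrt j\,\big\|D|V|\big\|\,\|\Xi\|+n^{\eta/2}j\|D\|\preceq\sqrt j\,\mu+n^{-\eta/2}\mu,$$
which proves (A.6).

(III) *A representation of the score.* Let $\zeta=\Lambda^{-1}U$, $D_i=C_{ii}s_c(\varepsilon_i)-b_iA_i$ and
$$Q=\frac12\sum_{i\ne k}C_{ik}A_iA_k+j\zeta^t\Sigma CA+\frac{j^2}2\big(\zeta^t\Sigma^2C\zeta-\mathbb E\zeta^t\Sigma^2C\zeta\big).$$
For $\varphi\in C_c^\infty(\mathbb R^N)$, integrate by parts in $U$ and $\varepsilon$. The terms containing $b$ cancel, and $C+2j\Sigma C+j^2\Sigma^2C=\Sigma$. Hence
$$\mathbb E\Big[\varphi(Z)\Big(\sum_iD_i+b^t\zeta+Q\Big)\Big]=\tfrac12\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\varphi(Z)\big)=\partial_\theta\mathbb E_\theta\varphi(Z).$$
Here $\sum_iD_i$ may be replaced by $S=\sum_i\mathbb E[D_i\mid Z']$. So the score is $\mathbb E[S+b^t\zeta+Q\mid Z]$, and $\mathcal I_N(\theta)\le\|S+b^t\zeta+Q\|^2$.

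(IV) *Computing the norm.* Let $S_0=\sum_i\mathbb E[D_i\mid Z_i']$. By (A.6) and independence of the cells, $\|S-S_0\|^2=o(Nm)$. The variables $S_0$, $b^t\zeta$ and $Q$ are pairwise orthogonal. For the first sum in $Q$, this is because $A_k$ is centered and independent of $Z_i'$ and $A_l$ jointly whenever $k\notin\{i,l\}$. Similarly,
$$\mathbb E[SS_0]=\sum_i\|\mathbb E[D_i\mid Z_i']\|^2=\sum_i\int(C_{ii}s_{v_i}-b_i\psi_{v_i})^2q_{v_i}.$$
By (A.2), the $i$th term exceeds $\int(C_{ii}s-b_i\psi)^2q$ by at most $2(m_{v_i}-m)+2b_i^2(j_{v_i}-j)$. This excess is $O(m+jb_i^2)$ on $\mathcal E$ and $O(\delta+o(1))(m+jb_i^2)$ off $\mathcal E$, with constants independent of $\delta$. Using (A.4), (A.5) and $|\Sigma^{-1}b|^2\le N\kappa^2$, we obtain
$$\|S_0\|^2+\|b^t\zeta\|^2\le N(m-w_N\kappa^2/j)+O(\delta+o(1))Nm.$$
Finally,
$$\|Q\|^2=\frac{j_c^2}2\sum_{i\ne k}C_{ik}^2+j^2j_c\operatorname{tr}(\Lambda^{-1}\Sigma^2C^2)+\frac{j^4}2\operatorname{tr}\big[(\Lambda^{-1}\Sigma^2C)^2\big].$$
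Insert (A.5). The terms containing $c_\delta$ are $O(jG_N)$, and $\frac{j^2}2\operatorname{tr}(C^2\Omega^2)=G_N$. By (A.3), $\|Q\|^2\le G_N-Nj^2/2+o(F_N)$. Let $n\to\infty$ and then $\delta\to0$. ∎

### A.3. An optimal statistic for short samples

In this subsection and the next, we assume that $\Delta=|\theta-1|$ satisfies
$$\Delta\le n^{-\eta},\qquad\Delta^2nm\preceq1.\tag{A.7}$$
We now write $Z=U+\varepsilon$ with $U\sim\mathcal N(0,\theta\Sigma-c\,\mathrm{id})$, and put $\bar g(u)=\mathbb Eg(\varepsilon_1+u)$.

Let $\mathcal P$ be the set of polynomials in $\chi_1,\chi_2,\dots$ with fixed coefficients and no constant term. Assign to $g\in\mathcal P$ the number $\mu=j$ if $\chi_1$ itself is one of its monomials, and $\mu=m$ otherwise. Since $\chi_k'=\chi_1\chi_k-\chi_{k+1}$, every derivative of $g$ lies in $\mathcal P$ and has $\mu=m$.

**Lemma A.3.** *For $g\in\mathcal P$, $r\ge1$ and $\delta>0$, uniformly in $u\in\mathbb R$,*
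$$\mathbb E|g(\varepsilon_1+u)|^r\lesssim e^{\delta u^2},\qquad\mathbb Eg(\varepsilon_1+u)^2\preceq\mu e^{\delta u^2}.$$

*Proof.* For a large fixed $v$, comparing Gaussian kernels gives $q_c(z-u)\lesssim e^{\delta u^2}q_v(z)$. So it suffices to bound moments under $q_v$. By Hölder's inequality, $q_v\lesssim q^aq_{2v}^{1-a}$ with $a=1/(2v-1)$. Hence all moments of $g$ under $q_v$ are bounded.

Each monomial of $g$ has a factor whose second moment under $q$ is $O(\mu)$. This factor is $\chi_1$, or $\chi_1^2$ (by the proof of Lemma A.1), or $\chi_k$ with $k\ge2$ (by (A.2), starting from $\chi_{2,1/2}$). All factors have bounded moments and $\mu\ge n^{-O(1)}$, so Hölder's inequality gives $\int g^2q\preceq\mu$.

To pass to $q_v$, truncate $g$ at an arbitrarily small power of $n$. Then use $q_v\le2q+2(\sqrt{q_v}-\sqrt q)^2$ and $\|\sqrt{q_v}-\sqrt q\|\le\frac12\int_1^v\sqrt{m_x}\,dx\lesssim\sqrt m$. ∎

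Integration by parts gives $\bar g'(u)=\mathbb E[g(\varepsilon_1+u)A_1]$ and $\bar g''(u)=2\mathbb E[g(\varepsilon_1+u)s_c(\varepsilon_1)]$. So, uniformly in $|u|\le1$,
$$\overline{g^2}(U_i-u)\preceq\mu,\qquad\bar g'(U_i-u)\preceq\sqrt{j\mu},\qquad\bar g''(U_i-u)\preceq\sqrt{m\mu}.\tag{A.8}$$
Since $\partial_\theta\mathbb E_\theta g(Z_i)=\frac12\mathbb E_\theta g''(Z_i)$, it follows for $l\ge1$ that
$$\begin{aligned}\mathbb E_\theta g(Z_i-u)-\mathbb E_1g(Z_i)&\preceq|u|\sqrt{j\mu}+\Delta\sqrt{m\mu},\\\mathbb E_\theta g^{(l)}(Z_i-u)-\mathbb E_1g^{(l)}(Z_i)&\preceq(|u|+\Delta)\sqrt{m\mu}.\end{aligned}\tag{A.9}$$
In the same way, $\mathbb E_\theta[gh]-\mathbb E_1[gh]\preceq\Delta\sqrt{\mu\mu'}$ if $h\in\mathcal P$ has the number $\mu'$. At $\theta=1$ we have $\mathbb E\psi'=j$, $\mathbb Es'=\frac12\mathbb E\psi''=\kappa$ and $\frac12\mathbb Es''=m$.

For the rest of this subsection, assume $jN^d\le\log n$. Then $\|\Sigma\|_\infty\preceq1/j$. The Gaussian Poincaré inequality in $L^r$ [12] states that $\|\varphi(U)-\mathbb E\varphi(U)\|_{L^r}\le c_r\|\operatorname{Cov}U\|_\infty^{1/2}\big\||\nabla\varphi(U)|\big\|_{L^r}$. Here it reads
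$$\|\varphi(U)-\mathbb E\varphi(U)\|_{L^r}\preceq j^{-1/2}\big\||\nabla\varphi(U)|\big\|_{L^r}.\tag{A.10}$$

Say that variables $g_i=g(U_i,\varepsilon_i)$ have *size* $\mu$ if $\operatorname{Var}(g_i\mid U)\preceq\mu$ and the conditional mean $\bar g(U_i)$ satisfies $\bar g'(U_i)\preceq\sqrt{j\mu}$. By (A.8), this holds for $g(Z_i-u)$ with $g\in\mathcal P$.

**Lemma A.4.** *Let $(g_i)$ and $(h_i)$ have sizes $\mu$ and $\mu'$, and let $C$ be symmetric with zero diagonal. Then*
$$\operatorname{Var}\sum_{i,k}C_{ik}g_ih_k\preceq\mu\mu'\|C\|_2^2+\big(\mu(\mathbb Eh_1)^2+\mu'(\mathbb Eg_1)^2\big)|C\mathbf 1|^2.$$

*Proof.* By (A.10), $x_i:=\sum_kC_{ik}\bar h(U_k)\preceq\sqrt{\mu'}\,|C\mathbf e_i|+|\mathbb Eh_1|\,|(C\mathbf 1)_i|$. Split $g_i$ and $h_k$ into conditional means and residuals. Given $U$, the residuals are centered and independent across indices. The part with two residuals has second moment $\preceq\mu\mu'\|C\|_2^2$. The parts with one residual have second moment $\sum_i\mathbb E[\operatorname{Var}(g_i\mid U)x_i^2]$, and the same with $g$ and $h$ exchanged. By (A.10), the remaining part has variance $\preceq j^{-1}\sum_i\mathbb E[\bar g'(U_i)^2x_i^2]$, plus the exchanged term. Each of these obeys the stated bound. ∎

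We use two choices of a matrix $R_*$:

(a) $R_*=R$;

(b) $R_*=R-R\mathbf 1\mathbf 1^tR/(\mathbf 1^tR\mathbf 1)$, in which case we assume $jN^d\to\infty$.

The second is the projection of restricted maximum likelihood [10]. In case (b), $Nj\ge n^\eta$, $w_N\to1$ and $G_N\to\infty$. Let $b=(\kappa/j)(\mathbf 1-R_*\mathbf 1)$, so that $j|b|^2\le Nm$. Let $C_*=R_*\Sigma R_*$, and let $C$ be $C_*$ with its diagonal set to zero. Define
$$T(z)=\sum_i\big(s(z_i)-b_i\psi(z_i)\big)+\frac12\sum_{i,k}C_{ik}\psi(z_i)\psi(z_k).\tag{A.11}$$

**Proposition A.2.** *In both cases, $\partial_\theta\mathbb E_\theta T(Z)\sim F_N$ and $\operatorname{Var}_\theta T(Z)\le(1+o(1))F_N$.*

*Proof.* (I) *The matrices.* Since $N\preceq j^{-1/d}$,
$$\varrho:=j\sum_{|k|<N}\gamma_k^2\preceq j+j^{1/d-1},\qquad\text{so }\varrho\le n^{-\eta}.$$
The matrix $P=\Omega^{1/2}R_*\Omega^{1/2}$ is the identity or an orthogonal projection of corank one, and $\Omega^{1/2}C_*\Omega^{1/2}=P\Sigma RP$. Thus $\|C\|_\infty\lesssim1/j$ and $j^2\|C\|_2^2\le j^2\|C_*\|_2^2\le2G_N$. Also $\frac{j^2}2\operatorname{tr}(C_*\Sigma)=\frac{j^2}2\operatorname{tr}[(C_*\Omega)^2]$. This common value is $G_N$ in case (a) and $G_N+O(1)$ in case (b).

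Next, $|\Sigma^{1/2}(\mathrm{id}-R)\mathbf e_i|\le\sqrt j\,|\Sigma\mathbf e_i|\le\sqrt\varrho$. In case (b) we have
$$|\Sigma^{1/2}R\mathbf 1|\le\sqrt{N/j},\qquad|\mathbf 1^tR\mathbf e_i|\le1+\sqrt{Nj\varrho},\qquad N\preceq\mathbf 1^tR\mathbf 1,$$
so $|\Sigma^{1/2}(R-R_*)\mathbf e_i|\le n^{-\eta}$. As $|\Sigma^{1/2}\mathbf e_i|=1$, the diagonal part $D$ of $C_*$ has entries $1+o(1)$, uniformly.

Moreover, $\|\Omega D\Omega-D\|_2\preceq j\|\Sigma\|_2\le\sqrt{Nj\varrho}$ and $\|C_*\|_2\le\sqrt{N/j}$. So $\operatorname{tr}(C_*\Omega D\Omega)$ and $\operatorname{tr}[(D\Omega)^2]$ both equal $N+o(N)$. Consequently
$$\tfrac12j^2\operatorname{tr}(C\Sigma)\ \text{ and }\ \tfrac12j^2\operatorname{tr}[(C\Omega)^2]\ \text{ both equal }\ G_N-Nj^2/2+o(F_N).\tag{A.12}$$
We also record that, by Cauchy–Schwarz,
$$j\sqrt{jm}\sum_{i,k}|C_{ik}\gamma_{i-k}|\le\sqrt{2G_N\,Nm\,\varrho}.\tag{A.13}$$

(II) *The mean.* By (A.9), the first sum in (A.11) contributes $Nm-\kappa b^t\mathbf 1+o(Nm)$ to the derivative. In both cases $\kappa b^t\mathbf 1=Nw_N\kappa^2/j+o(Nm)$. For $i\ne k$,
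$$\partial_\theta\mathbb E_\theta[\psi(Z_i)\psi(Z_k)]=\gamma_{i-k}\mathbb E[\bar\psi'(U_i)\bar\psi'(U_k)]+\mathbb E[\bar\psi''(U_i)\bar\psi(U_k)].$$
By (A.8), (A.9) and the one-dimensional Poincaré inequality, $\bar\psi'(U_i)-j\preceq\sqrt{jm}$ and $\operatorname{Var}\bar\psi(U_i)\preceq j^2$. Any two functions of $U_i$ and of $U_k$ have correlation $O(|\gamma_{i-k}|)$. So the last display equals $j^2\gamma_{i-k}+\mathbb E\psi''\,\mathbb E\psi$, up to an error $\preceq j\sqrt{jm}\,|\gamma_{i-k}|$.

These errors are negligible by (A.13). The product of the means contributes $\preceq\Delta jm|\mathbf 1^tC\mathbf 1|\lesssim\Delta Nm$. Now (A.12) proves the first claim.

(III) *Linearization.* Put
$$g_i=s-b_i\psi,\quad\mu_i=m+jb_i^2,\quad M_i=g_i(Z_i)-\bar g_i(U_i),\quad a=\kappa\mathbf 1-jb=\kappa R_*\mathbf 1,\quad y=A+jU.$$
We show that
$$\operatorname{Var}(T(Z)-T_0)=o(F_N),\qquad T_0=\sum_iM_i+a^tU+\tfrac12y^tCy.\tag{A.14}$$

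The function $r_i(u)=\bar g_i(u)-a_iu$ satisfies $\mathbb Er_i'(U_i)\preceq\Delta\sqrt{m\mu_i}$ and $r_i''(U_i)\preceq\sqrt{m\mu_i}$. Separate its first Hermite component from the higher ones, whose correlations at lag $k$ are $O(\gamma_k^2)$. This gives
$$\operatorname{Var}\sum_ir_i(U_i)\preceq\big(\Delta^2\|\Sigma\|_\infty+\varrho/j\big)\,m\sum_i\mu_i\preceq(\Delta^2+\varrho)Nm.$$

Next, $\psi(Z_i)-y_i$ has size $m$. The bound on the derivative of its conditional mean was noted in (II). For the conditional variance, take an independent $U'\sim\mathcal N(0,1-c)$. By (A.2), $\|\psi(\varepsilon_i+U')-A_i\|^2=j_c-j\lesssim m$. The difference $\psi(\varepsilon_i+U_i)-\psi(\varepsilon_i+U')$ is an integral of $\psi'$, to which Lemma A.3 applies with $\mu=m$.

The variables $\psi(Z_i)+y_i$ have size $j$, and both $\psi(Z_i)\pm y_i$ have mean $\preceq\Delta\sqrt{jm}$. By Lemma A.4 and (A.3), the difference of the quadratic forms in $T$ and $T_0$ has variance
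$$\preceq jm\|C\|_2^2+\Delta^2j^2m|C\mathbf 1|^2\le n^{-\eta}Nm.$$
This proves (A.14).

(IV) *The variance of $T_0$.* We have
$$\operatorname{Var}\sum_iM_i\le\sum_i\mathbb E_\theta g_i(Z_i)^2=Nm-2\kappa b^t\mathbf 1+j|b|^2+o(Nm),$$
and $\operatorname{Var}(a^tU)\le\theta a^t\Sigma a$. In both cases $j|b|^2+a^t\Sigma a=\kappa b^t\mathbf 1$.

As $C$ has zero diagonal, the fourth cumulants of the $A_i$ do not enter the variance of $y^tCy$. Since $\operatorname{Cov}y\le(1+\Delta)j_c\Omega$, (A.3) and (A.12) give
$$\operatorname{Var}(\tfrac12y^tCy)=\tfrac12\operatorname{tr}[(C\operatorname{Cov}y)^2]\le G_N-Nj^2/2+o(F_N).$$
The term $a^tU$ is uncorrelated with the other two. Finally, $\mathbb E[M_iA_i\mid U]=\bar g_i'(U_i)$, so Gaussian integration by parts gives
$$\operatorname{Cov}\Big(\sum_iM_i,\tfrac12y^tCy\Big)=\theta j\sum_{i,k}C_{ik}\gamma_{i-k}\mathbb E\bar g_i''(U_i)\preceq\sqrt{G_N\,Nm\,\varrho}.$$
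This is $o(F_N)$, and the second claim follows. ∎

### A.4. An optimal statistic for long samples

In a long sample, the lowest frequencies of the signal can inflate the variance of (A.11). We remove them by recentering the data in blocks.

**Proposition A.3.** *There are statistics $T_n$ of $Z_1,\dots,Z_n$, not depending on $\theta$, such that under (A.7)*
$$\partial_\theta\mathbb E_\theta T_n\sim F_n,\qquad\operatorname{Var}_\theta T_n\le(1+o(1))F_n.$$

*Proof.* For those $n$ with $jn^d\le\log n$, use Proposition A.2(a) with $N=n$. For the others, take $N=\lceil(\sqrt{\log n}/j)^{1/d}\rceil=o(n)$ and let $T$ be as in case (b). By Lemma A.2, $F_n\sim(n/N)F_N$.

Let $h=n^\delta(Nj)^{-1/2}$, with $\delta>0$ small. For $z\in\mathbb R^N$, let $\widehat u(z)$ be the smallest zero of $u\mapsto\sum_i\psi(z_i-u)$ in $[-h,h]$, or $0$ if there is none. Let $T^*(z)$ be $T(z-\widehat u(z)\mathbf 1)$, clipped at $\pm n^{D_0}$ for a large constant $D_0$. Let $T_k^*$ be its value on the $k$th block of $N$ consecutive observations, and set $T_n=\sum_{k\le n/N}T_k^*$.

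(I) *Recentering changes one block very little.* With $g=s-(\kappa/j)\psi$,
$$-\partial_uT(Z-u\mathbf 1)=\sum_ig'(Z_i-u)+\sum_{i,k}C_{ik}\psi'(Z_i-u)\psi(Z_k-u).$$
Let $|u|\le h$. Since $C_*\mathbf 1=0$, the entries of $C\mathbf 1$ are bounded. So (A.8)–(A.10) and Lemma A.4 show that this derivative has variance $\preceq Nm$.

For its mean, use $\mathbb E_1g'(Z_i)=0$, $|\kappa|/j\le\sqrt{m/j}$ and (A.9). The first sum has mean $\preceq Nm(h+\Delta)$. In the second sum, the products of means contribute $\preceq Nj^2(h+\Delta)$, and the covariances are bounded through (A.13). Therefore
$$2h\sup_{|u|\le h}\|\partial_uT(Z-u\mathbf 1)\|\preceq\sqrt{F_N}\,\big(h+n^\delta(h+\Delta+\sqrt\varrho)\big).$$
The left-hand side bounds $\|T(Z-\widehat u\mathbf 1)-T(Z)\|$. The clipping is negligible for large $D_0$, because the $L^4$-norm of $T(Z)$ grows at most polynomially. For small $\delta$ we conclude that
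$$\|T^*(Z)-T(Z)\|=o(\sqrt{F_N}).\tag{A.15}$$
By Proposition A.1, $|\partial_\theta\mathbb E_\theta(T^*-T)|\le\|T^*-T\|\,\mathcal I_N(\theta)^{1/2}=o(F_N)$. Thus $T^*$ satisfies both claims of Proposition A.2. It remains to prove that
$$\sum_{1\le k<n/N}|\operatorname{Cov}(T_1^*,T_{1+k}^*)|=o(F_N).\tag{A.16}$$

(II) *Nearby blocks.* Fix $k\ge1$. Let $\Sigma^{(k)}$ be the cross-covariance of $X$ between the two blocks, and put $\Upsilon=jR^{1/2}\Sigma^{(k)}R^{1/2}$. By (A.14) and (A.15), we may replace $T^*$ by $T_0$, in which now $a=0$. The $M_i$ of one block are uncorrelated with all terms of the other. So the covariance becomes
$$\tfrac12\theta^2j^4\operatorname{tr}\big(C\Sigma^{(k)}C(\Sigma^{(k)})^t\big)=O(\|\Upsilon\|_2^2),$$
because $\|j\Omega^{1/2}C\Omega^{1/2}\|_\infty\le1+o(1)$. The submatrix of $\Omega_{(k+1)N}$ on the two blocks has determinant $(\det\Omega_N)^2\det(\mathrm{id}-\Upsilon\Upsilon^t)$. By Fischer's determinant inequality and Lemma A.2(iii),
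$$\|\Upsilon\|_2^2\le-\log\det(\mathrm{id}-\Upsilon\Upsilon^t)\le(k+1)\log\det\Omega_N-\log\det\Omega_{(k+1)N}=o(F_N).$$

(III) *Invariance.* Let $\Psi(u)=\sum_{i\le N}\psi(Z_i-u)$. For $l=0,1,2$ and $|u|\le1$,
$$\Psi^{(l)}(u)-\mathbb E\Psi^{(l)}(u)\preceq\sqrt{Nj}.$$
Indeed, (A.10) gives this bound for the conditional mean given $U$. For the residual, Rosenthal's inequality and Lemma A.3 bound the $L^r$-norm by $n^{o(1)}(\sqrt{Nj}+N^{1/r})$, and $N^{1/r}\le\sqrt{Nj}$ for large $r$. Integrating the bound for $l=2$ makes the one for $l=1$ uniform in $u$.

By (A.7) and (A.9), $\mathbb E\Psi(0)\preceq\sqrt{Nj}$ and $\mathbb E\Psi'(u)\sim-Nj$ uniformly for $|u|\le2h$. So, with overwhelming probability, $\Psi$ has exactly one zero in $[-2h,2h]$, and it lies in $[-h/2,h/2]$.

Now return to the representation $Z=\sqrt\theta X+\xi$. The block mean $\bar X$ has variance $\preceq(Nj)^{-1}$, so $\sqrt\theta\,|\bar X|\le h/2$ with overwhelming probability. On these events, $\widehat u(Z-\sqrt\theta\bar X\mathbf 1)=\widehat u(Z)-\sqrt\theta\bar X$. Hence
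$$T^*(Z)=T^*\big(\sqrt\theta\,(X-\bar X\mathbf 1)+\xi\big).$$
Both sides are bounded by $n^{D_0}$. In (A.16) we may therefore use the right-hand side, which depends on $X$ only through its increments within the block.

(IV) *Distant blocks.* For $x\in\mathbb R^{N-1}$ we have $|\widehat x|^2\le N|x|^2$. So the frequencies $|\lambda|\le1/N$ carry at most a fraction $1/\pi$ of $\int|\widehat x|^2$, and
$$\operatorname{Var}\sum_ix_i(X_{i+1}-X_i)\gtrsim\int|\widehat x(\lambda)|^2|\lambda|^{2-d}\,d\lambda\gtrsim N^{d-2}|x|^2.$$
Consider two such sums, with coefficients $x$ and $x'$, in blocks at lag $k\ge2$. By Assumption 1, their covariance is $O(N|x||x'|(kN)^{d-3})$. So their correlation is $O(k^{d-3})$.

For two jointly Gaussian vectors, the maximal correlation between square integrable functions equals that between linear functions [7]. The $\xi_i$ in different blocks are independent. It follows that the $k$th term of (A.16) is $O(k^{d-3}F_N+n^{-2})$, uniformly in $k\ge2$. Since $\sum_kk^{d-3}<\infty$ and $F_N\to\infty$, this and (II) prove (A.16). ∎

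### A.5. Proofs of the results in Section 2

*Proof of Theorem 1.* Proposition A.3 and the Cramér–Rao inequality give $\mathcal I_n(1)\ge(1-o(1))F_n$. Proposition A.1 gives the reverse bound. The statement on $w_n$ follows from Lemmas A.1 and A.2(i). ∎

*Proof of Theorem 3.* For $\Diamond<4$, substitute $\lambda=(c_fj)^{1/d}x$. Dominated convergence and a beta integral give
$$\omega\sim\frac{(c_fj)^{1/d}}{2\pi}\int_0^\infty\frac{dx}{(1+x^d)^2}=(c_fj)^{\Diamond/2}\frac{\Diamond(2-\Diamond)}{8\sin(\pi\Diamond/2)}.$$
For $\Diamond=4$, the same substitution gives $\omega\sim\pi^{-1}(c_fj)^2\log(1/j)$. For $\Diamond>4$, Parseval's identity gives $\omega\sim\frac12j^2\sum_k\gamma_k^2$.

If $\nu<\min(\Diamond,4)$, Lemma A.1 shows that $\omega+j^2=o(m)$. Then $G_n+nj^2=o(nm)$, and (2.1) reduces to $n^{1-4\beta}K_n$. In all other cases $\nu>2$, $j\sim Jt$ and $n\omega\to\infty$, so $G_n\sim n\omega$. Insert the expressions for $\omega$ into $F_n$, noting that $j^2=o(\omega)$ if $\Diamond\le4$, and $m=o(\omega)$ if $\Diamond<\nu$. ∎

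*Proof of Theorem 2.* By Theorem 3, $F_n\ge n^\eta$. In the parameter $\theta$, the interval $\Theta_n$ has radius $\sim F_n^{-1/2}\log n$. Since $nm\lesssim F_n$, every sequence in it satisfies (A.7). So Propositions A.1 and A.3 hold uniformly on it.

The van Trees inequality [5], with a squared cosine prior, bounds the maximal risk from below by $(\sup_\theta\mathcal I_n(\theta)+O(F_n/\log^2n))^{-1}\ge(1-o(1))/F_n$.

For the upper bound, let $\widehat\theta$ minimize $|T_n-\mathbb E_\theta T_n|$ over the interval. Since $\theta\mapsto\mathbb E_\theta T_n$ has slope at least $(1-o(1))F_n$,
$$|\widehat\theta-\theta|\le(1+o(1))\,|T_n-\mathbb E_\theta T_n|/F_n.$$
Its risk is therefore at most $(1+o(1))/F_n$. ∎

*Proof of Corollary 1.* Let $\Diamond\le4$. By the Cramér–Rao inequality, $j\ge t/(\tau^2+t)$, with equality for Gaussian noise. Hence $n\omega\to\infty$ and $nj^2=o(G_n)$, so $F_n\ge(1-o(1))G_n$. The claim follows because $G_n$ increases with $j$ and equals $F_n$ for Gaussian noise.

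Let $\Diamond>4$, and assume $\tau=1$ by scaling. For small $\delta>0$, $\phi\cdot(1+\delta\,\mathrm{He}_4)$ is a positive symmetric density with variance one. It has $\nu=4$, $J_{12}=0$ and
$$J_k(0+)=\int\frac{(\mathrm{He}_k+\delta\,\mathrm{He}_{k+4})^2}{1+\delta\,\mathrm{He}_4}\,\phi.$$
Expanding in $\delta$ gives $J=1+O(\delta^2)$ and $J_2(0+)=2-24\delta+O(\delta^2)$. By Theorem 3(ii), $\lim_nI^n_{\sigma^2}/I^{n,G}_{\sigma^2}<1$ for small $\delta$. ∎
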